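\documentclass[aps,prx,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dW}{\mathrm{d}W}

\begin{document}

\title{Number-conserving fermion shadows from a two-term recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Low showed that measuring $\eta$ fermions on $n$ modes in a Haar random
single-particle basis yields a closed-form unbiased estimator of all
$k$-Reduced Density Matrices (RDMs), with average variance at most
$\binom{\eta}{k}\big(1-\frac{\eta-k}{n}\big)^{k}\frac{n+1}{n+1-k}$.
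The original proof diagonalizes the measurement channel, using Weingarten
calculus and computer-generated summation certificates. We give a short
elementary proof for all $1\le k\le\eta\le n$ that never evaluates the
channel. By symmetry and normalization, it suffices to show that an empty
mode is estimated to be empty. Projecting that mode out of the measured
subspace turns this condition into a two-term recurrence, whose solution is
Low's estimator. The only integral computed is the mean of one beta
distribution.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The energy and the correlation functions of interacting fermions are
determined by a few reduced density matrices, so reading these out is a basic
step of quantum simulation. For a state $\rho$ of $\eta$ particles in $n$
modes, the $k$-RDMs are the expectations of
\begin{equation}
D_{\vec q}^{\vec p}\doteq a_{p_1}^\dagger\cdots a_{p_k}^\dagger
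a_{q_k}\cdots a_{q_1},\qquad \vec p,\vec q\in\mathcal S_{n,k},
\end{equation}
where $\mathcal S_{n,k}$ is the set of increasing $k$-tuples from
$[n]=\{1,\dots,n\}$.

Classical shadows~\cite{Huang} estimate all of these from a single set of
measurements in random bases. Random fermionic Gaussian bases lead to a
variance of order $n^k$ at fixed $k$~\cite{ZhaoRubinMiyake,Wan}. Bases that
conserve particle number do much better when $\eta\ll n$, as shown by Naldesi
\emph{et al.}~\cite{Naldesi} for $k=1$ and by Low~\cite{Low} for every $k$.
In Low's protocol, one draws a Haar random $n\times n$ unitary $u$, applies
the single-particle rotation $U_\eta(u)\doteq\wedge^\eta u$, and observes the
occupation $\vec z\in\mathcal S_{n,\eta}$ with probability
$\bra{\vec z}U_\eta(u)\rho U_\eta^\dagger(u)\ket{\vec z}$. The measurement
channel, extended linearly to all operators, and the single-shot estimator
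are
\begin{equation}
\mathcal M[\rho]\doteq
\E_{u,\vec z}\big[U_\eta^\dagger(u)\ketbra{\vec z}{\vec z}U_\eta(u)\big],
\qquad
\langle\hat D_{\vec q}^{\vec p}\rangle\doteq
\Tr\Big[D_{\vec q}^{\vec p}\,
\mathcal M^{-1}\big[U_\eta^\dagger(u)\ketbra{\vec z}{\vec z}U_\eta(u)\big]\Big].
\label{eq:definition}
\end{equation}
Later work proved variance bounds for individual $k$-RDMs~\cite{Koizumi} and
Slater determinant overlaps~\cite{WestCerezoLarocca}, and applied the
protocol to learning fermionic linear optics~\cite{Christensen} and to
quantum Monte Carlo~\cite{ZhaoGoings,Nappi}.

Low found a compact formula for this estimator, but its derivation is long.
A second moment of $U_\eta(u)$ is computed from sums of Weingarten functions,
the channel is diagonalized, a basis projector is expanded in eigenoperators,
and the expansion is summed again after inversion. The last two steps involve
a triple and a quadruple hypergeometric sum, both evaluated by computer.
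Koizumi \emph{et al.}~\cite{Koizumi} identified and closed a gap in the
accompanying proof of tomographic completeness. The diagonalization can also
be organized by representation theory~\cite{WestGroups,Nappi}, and West,
Cerezo, and Larocca~\cite{WestCerezoLarocca} obtain the formula for $k=\eta$
starting from Low's description of the channel. To our knowledge, all existing
derivations for general $k$ rest on the spectral decomposition of
$\mathcal M$.

Here we prove the whole theorem without that decomposition, and without using
any result of the works above.

\begin{thm}[{Low~\cite[Theorem 1]{Low}}]
\label{thm:main}
Let $1\le k\le\eta\le n$, and let $\rho$ be any $\eta$-particle state on $n$
modes. The channel $\mathcal M$ is invertible. If $v_{\vec z}$ is any
permutation matrix taking $[\eta]$ to $\vec z$, the single-shot estimator
equals
\begin{align}
\langle\hat D_{\vec q}^{\vec p}\rangle
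&=\bra{\vec q}U_k^\dagger(v_{\vec z}^\dagger u)\,E_{\eta,k}\,
U_k(v_{\vec z}^\dagger u)\ket{\vec p},\label{eq:estimator}\\
E_{\eta,k}&\doteq\sum_{\vec r\in\mathcal S_{n,k}}
f_k\big(|\vec r\cap[\eta]|\big)\ketbra{\vec r}{\vec r},
\qquad
f_k(s)\doteq(-1)^{k+s}
\frac{\binom{\eta-s}{k-s}\binom{n-\eta+s}{s}}{\binom{k}{s}}.
\label{eq:E}
\end{align}
Its mean is $\Tr[D_{\vec q}^{\vec p}\rho]$, and its variance averaged over
$\vec p,\vec q\in\mathcal S_{n,k}$ satisfies
\begin{equation}
\mathcal V\doteq
\E_{\vec p,\vec q}\big[\Var[\langle\hat D_{\vec q}^{\vec p}\rangle]\big]
\le\frac{\Tr[E_{\eta,k}^2]}{\binom nk^2}
-\frac{\binom{n-k}{\eta-k}^2}{\binom n\eta^2\binom nk}.
\label{eq:variance}
\end{equation}
\end{thm}

Our starting point is that the binomials in Eq.~\eqref{eq:E} cancel to
\begin{equation}
f_k(s)=(-1)^{k+s}\frac{(\eta-s)!\,(n-\eta+s)!}{k!\,(\eta-k)!\,(n-\eta)!},
\qquad 0\le s\le k.
\label{eq:factorials}
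\end{equation}
Hence $(\eta-s)f_k(s+1)=-(n-\eta+s+1)f_k(s)$ for $s<k$. In terms of the
difference $\Delta f(s)\doteq f(s+1)-f(s)$, this reads
\begin{equation}
f_k(s)+\frac{\eta-s}{n+1}\,\Delta f_k(s)=0,\qquad 0\le s<k.
\label{eq:recurrence}
\end{equation}
In words, $f_k$ averages to zero when its argument is raised from $s$ to $s+1$
with probability $\frac{\eta-s}{n+1}$. We will see that an empty mode of
$\rho$ produces exactly this random step. The proof has four parts.

In Section~\ref{sec:complete}, polarization shows that projectors onto Slater
determinants span all operators. This lets us test Eq.~\eqref{eq:estimator} on
the single state $\ket{[\eta]}$.

In Section~\ref{sec:mean}, which contains the new argument, we show that the
right-hand side of Eq.~\eqref{eq:estimator} is unbiased. For the state
$\ket{[\eta]}$, its mean is a diagonal matrix. The entries that involve an
empty mode vanish by Eq.~\eqref{eq:recurrence}, and the trace fixes the rest.
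We delete the empty mode by the projection between Grassmannians familiar
from the work of Hua and Pickrell~\cite{Hua,Pickrell}, and prove what we need
about it.

In Section~\ref{sec:inverse}, we note that the same expression is linear in
the measured projector. Together with unbiasedness, this identifies it with
the estimator in Eq.~\eqref{eq:definition}.

In Section~\ref{sec:error}, Eq.~\eqref{eq:variance} follows from Low's
observation that the matrix of estimates has the same Frobenius norm in every
shot. For completeness, we also rederive the claims that accompany the theorem
in Ref.~\cite{Low}: the explicit variance bound quoted in our abstract, the
bound $\mathcal V\le4/3$ at $k=\eta$, and, in Section~\ref{sec:efficient}, the
$\mathcal O(k^2\eta)$ cost of one estimate.

\subsection{Notation}

The $k$-particle space is $\wedge^k\CC^n$, with basis
$\ket{\vec p}=\ket{p_1}\wedge\cdots\wedge\ket{p_k}$. For $\phi\in\wedge^k\CC^n$,
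let $a^\dagger(\phi)$ be the creation operator $\psi\mapsto\phi\wedge\psi$ and
let $a(\phi)$ be its adjoint, so that
$D_{\vec q}^{\vec p}=a^\dagger(\vec p)a(\vec q)$. We collect the $k$-RDMs into
an operator $\mathcal R_k[\rho]$ on $\wedge^k\CC^n$, defined without reference
to a basis by
\begin{equation}
\bra{\chi}\mathcal R_k[\rho]\ket{\phi}\doteq
\Tr[a^\dagger(\phi)a(\chi)\rho].
\end{equation}
Thus $\bra{\vec q}\mathcal R_k[\rho]\ket{\vec p}=\Tr[D_{\vec q}^{\vec p}\rho]$,
and $\mathcal R_\eta$ is the identity map.

A unit vector $w\in\CC^n$ has the number operator
$\hat n(w)\doteq a^\dagger(w)a(w)$, which is a projector, and we write
$\hat n_j=a_j^\dagger a_j$. Let $W\subseteq\CC^n$ be a subspace with
orthonormal basis $w_1,\dots,w_d$ and orthogonal projector $P_W$. Its Slater
determinant, the projector onto that state, and the number of particles in $W$
are
\begin{equation}
\ket W\doteq w_1\wedge\cdots\wedge w_d,\qquad
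\Pi_W\doteq\ketbra WW,\qquad
N_W\doteq\sum_{i=1}^d\hat n(w_i)=\sum_{i,j=1}^n(P_W)_{ij}a_i^\dagger a_j.
\end{equation}
Conjugation by the rotation $u$ sends $\Pi_W$ to $\Pi_{uW}$ and $N_W$ to
$N_{uW}$. As a subscript, $[\eta]$ stands for the span of the first $\eta$
modes.

We record the outcome $(u,\vec z)$ as the $\eta$-dimensional subspace
$W=u^\dagger\operatorname{span}\{\ket j:j\in\vec z\}$. Since
$E_{\eta,k}=f_k(N_{[\eta]})$ on $\wedge^k\CC^n$,
\begin{equation}
U_\eta^\dagger(u)\ketbra{\vec z}{\vec z}U_\eta(u)=\Pi_W,\qquad
U_k^\dagger(v_{\vec z}^\dagger u)E_{\eta,k}U_k(v_{\vec z}^\dagger u)=f_k(N_W).
\label{eq:dictionary}
\end{equation}
Here and below, $f_k(N_W)$ acts on $\wedge^k\CC^n$. For each fixed $\vec z$, a
Haar random $u$ gives $W$ the unitarily invariant distribution $\dW$. Summing
over $\vec z$, the expectation of any function $F$ of the measured subspace is
\begin{equation}
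\E_\rho[F(W)]=\binom n\eta\int\Tr[\rho\Pi_W]\,F(W)\,\dW.
\label{eq:law}
\end{equation}
This formula defines $\E_\rho$ for every operator $\rho$ on
$\wedge^\eta\CC^n$. The variance of a complex random variable is
$\Var[X]=\E|X|^2-|\E X|^2$.

\section{Tomographic completeness}
\label{sec:complete}

The following is an instance of the standard fact that an operator is
determined by its expectations in coherent states~\cite{Perelomov}. A
constructive proof is given in Ref.~\cite{Koizumi}.

\begin{thm}[Tomographic completeness]
\label{thm:complete}
The projectors $\Pi_W$ with $\dim W=\eta$ span all operators on
$\wedge^\eta\CC^n$.
\end{thm}

\begin{proof}
It suffices to show that $X=0$ whenever $\Tr[X\Pi_W]=0$ for all $W$. For such
an $X$, the function
\begin{equation}
\bra{x_1\wedge\cdots\wedge x_\eta}X\ket{y_1\wedge\cdots\wedge y_\eta},
\qquad x_i,y_i\in\CC^n,
\end{equation}
vanishes when $x_i=y_i$ for all $i$. It is sesquilinear in each pair
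$(x_i,y_i)$, and a complex sesquilinear form that vanishes on the diagonal is
zero. We may therefore drop the constraints $x_i=y_i$ one at a time. Hence
every matrix element of $X$ vanishes.
\end{proof}

\section{Mean of the estimator}
\label{sec:mean}

We now show that $f_k(N_W)$ is unbiased. Theorem~\ref{thm:mean} reduces this
to a statement about one empty mode, which is proved directly afterwards as
Lemma~\ref{lem:empty}.

\begin{thm}[Unbiased estimation]
\label{thm:mean}
For every operator $\rho$ on $\wedge^\eta\CC^n$,
\begin{equation}
\E_\rho[f_k(N_W)]=\mathcal R_k[\rho].
\label{eq:mean}
\end{equation}
\end{thm}

\begin{proof}
Both sides are linear in $\rho$, and both are conjugated by $U_k(u)$ when
$\rho$ is conjugated by $U_\eta(u)$. By Theorem~\ref{thm:complete}, we may
therefore take $\rho=\Pi_{[\eta]}$, for which
$\mathcal R_k[\rho]=\sum_{\vec p\subseteq[\eta]}\ketbra{\vec p}{\vec p}$.

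This state is unchanged by a phase on any mode, so $\E_\rho[f_k(N_W)]$ is
diagonal in the basis $\ket{\vec p}$. The diagonal entries with
$\vec p\not\subseteq[\eta]$ vanish by Lemma~\ref{lem:empty}. The remaining
$\binom\eta k$ entries are equal, as the state is also unchanged by
permutations of $[\eta]$. Their sum is $\Tr[E_{\eta,k}]$. With
$m\doteq n-\eta$, Eq.~\eqref{eq:factorials} gives
\begin{equation}
\Tr[E_{\eta,k}]=\sum_{s=0}^k\binom\eta s\binom m{k-s}f_k(s)
=\binom\eta k\sum_{s=0}^k(-1)^{k-s}\binom m{k-s}\binom{m+s}s
=\binom\eta k,
\label{eq:trace}
\end{equation}
because the last sum is the coefficient of $\lambda^k$ in
$(1-\lambda)^m(1-\lambda)^{-m-1}=(1-\lambda)^{-1}$. So each remaining entry
is $1$.
\end{proof}

\begin{lem}[Empty modes]
\label{lem:empty}
Let $\rho$ be an $\eta$-particle state with $\hat n_j\rho=0$. Then
$\E_\rho\big[\bra{\vec p}f_k(N_W)\ket{\vec p}\big]=0$ for every
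$\vec p\in\mathcal S_{n,k}$ that contains $j$.
\end{lem}

\begin{proof}
Let $H\subset\CC^n$ be the span of the modes other than $j$. An empty mode
forces $\eta<n$, so $t\doteq\bra jP_W\ket j$ lies in $(0,1)$ almost surely.
Then $L\doteq W\cap H$ has dimension $\eta-1$ and is orthogonal to the unit
vector $w\doteq P_W\ket j/\sqrt t$. We may write
\begin{equation}
W=L\oplus\CC w,\qquad
w=\sqrt t\,\ket j+\sqrt{1-t}\,h,\qquad
Y\doteq L\oplus\CC h,
\end{equation}
where $h\in H$ is a unit vector orthogonal to $L$. The $\eta$-dimensional
subspace $Y$ is the projection of $W$ onto $H$. We show that the expectation
vanishes even conditionally on $Y$.

First, we find the distribution of $t$ and $h$. The unitaries that fix
$\ket j$ preserve both $\dW$ and $t$, and they act transitively on the pairs
$(Y,h)$. So under $\dW$, the pair $(Y,h)$ is independent of $t$, and given $Y$,
the vector $h$ is uniform on the unit sphere of $Y$. Moreover, $t$ is
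distributed as the squared norm of $\eta$ coordinates of a uniform unit vector
in $\CC^n$, which has the beta density proportional to
$t^{\eta-1}(1-t)^{n-\eta-1}$. As mode $j$ is empty, the weight in
Eq.~\eqref{eq:law} factorizes as
\begin{equation}
\Tr[\rho\Pi_W]=(1-t)\Tr[\rho\Pi_Y].
\end{equation}
Hence under $\E_\rho$ it remains true that $t$ is independent of $(Y,h)$ and
that $h$ is uniform given $Y$. The density of $t$ becomes proportional to
$t^{\eta-1}(1-t)^{n-\eta}$. From the mean of this beta density, and from
$\E_\rho[hh^\dagger\mid Y]=P_Y/\eta$,
\begin{equation}
\E_\rho[t]=\frac\eta{n+1},\qquad
\E_\rho[\hat n(h)\mid Y]=\frac{N_Y}\eta.
\label{eq:two-means}
\end{equation}

Second, we express the estimator through $t$, $h$, and $Y$. Write $f=f_k$, and
set $f(s)=0$ for $s>k$ so that $\Delta f$ is always defined. Since
$N_W=N_L+\hat n(w)$ and $N_Y=N_L+\hat n(h)$, where both projectors commute
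with $N_L$,
\begin{equation}
f(N_W)=f(N_L)+\hat n(w)\,\Delta f(N_L),\qquad
f(N_Y)=f(N_L)+\hat n(h)\,\Delta f(N_L).
\end{equation}
Now $\ket{\vec p}=a_j^\dagger\ket\phi$ for a fixed $\phi\in\wedge^{k-1}H$, so
it suffices to consider $a_jf(N_W)a_j^\dagger$ on $\wedge^{k-1}H$. On that
space $a_j\hat n(w)a_j^\dagger=t+(1-t)\hat n(h)$, because the cross terms of
$\hat n(w)$ change the occupation of mode $j$. As $N_L$ commutes with $a_j$
and $a_j^\dagger$, on $\wedge^{k-1}H$ we obtain
\begin{align}
a_jf(N_W)a_j^\dagger
&=f(N_L)+\big[\hat n(h)+t\big(1-\hat n(h)\big)\big]\Delta f(N_L)\nonumber\\
&=f(N_Y)+t\big(1-\hat n(h)\big)\Delta f(N_Y),
\label{eq:step}
\end{align}
where the last term uses $N_L=N_Y$ on the range of $1-\hat n(h)$.

Finally, we average Eq.~\eqref{eq:step} over $t$ and $h$ using
Eq.~\eqref{eq:two-means}:
\begin{equation}
\E_\rho\big[a_jf(N_W)a_j^\dagger\,\big|\,Y\big]
=f(N_Y)+\frac{\eta-N_Y}{n+1}\,\Delta f(N_Y).
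\label{eq:conditional}
\end{equation}
The eigenvalues of $N_Y$ on $\wedge^{k-1}H$ lie in $\{0,\dots,k-1\}$, so the
right-hand side is zero by Eq.~\eqref{eq:recurrence}.
\end{proof}

\section{Inverse measurement channel}
\label{sec:inverse}

An overcomplete measurement admits many unbiased estimators, so we must still
check that $f_k(N_W)$ is the one defined by $\mathcal M^{-1}$.

\begin{thm}[Inverse measurement channel]
\label{thm:inverse}
The channel $\mathcal M$ is invertible, and every $\eta$-dimensional subspace
$W$ satisfies
\begin{equation}
\mathcal R_k\big[\mathcal M^{-1}[\Pi_W]\big]=f_k(N_W).
\label{eq:inverse}
\end{equation}
\end{thm}

\begin{proof}
For each $0\le d\le k$,
\begin{equation}
\binom{N_W}d=\sum_{\vec p,\vec q\in\mathcal S_{n,d}}
\Tr\big[D_{\vec p}^{\vec q}\,\Pi_W\big]\,D_{\vec q}^{\vec p}.
\end{equation}
Indeed, the right-hand side does not depend on the choice of orthonormal
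modes, because $\sum_{\vec p}a(\vec p)\otimes a^\dagger(\vec p)$ does not. If
the first $\eta$ modes span $W$, both sides equal
$\sum_{\vec p\subseteq[\eta]}\hat n_{p_1}\cdots\hat n_{p_d}$.

Any function of $s\in\{0,\dots,k\}$ is a linear combination of
$\binom s0,\dots,\binom sk$. Hence there is a linear map $\mathcal E_k$ such
that $f_k(N_W)=\mathcal E_k[\Pi_W]$ for all $W$. As
$\mathcal M[\rho]=\E_\rho[\Pi_W]$, Theorem~\ref{thm:mean} states that
$\mathcal E_k\circ\mathcal M=\mathcal R_k$. At $k=\eta$ the right-hand side is
the identity, so $\mathcal M$ is invertible. For general $k$ it follows that
$\mathcal E_k=\mathcal R_k\circ\mathcal M^{-1}$, which is
Eq.~\eqref{eq:inverse}.
\end{proof}

By Eq.~\eqref{eq:dictionary}, the $(\vec q,\vec p)$ entry of
Eq.~\eqref{eq:inverse} is Eq.~\eqref{eq:estimator}, and its mean is
$\Tr[D_{\vec q}^{\vec p}\rho]$ by Theorem~\ref{thm:mean}.

\subsection{$k$-RDM estimator from one determinant}
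\label{sec:efficient}

This subsection is not needed for Theorem~\ref{thm:main}. It recovers the
running time in Ref.~\cite{Low} by a generating function, a technique used
with Pfaffians in Refs.~\cite{Wan,Low}; see Refs.~\cite{ZhaoGoings,Nappi} for
determinant estimators of overlaps.

On $\wedge^k\CC^n$ we have $\lambda^{N_W}=\wedge^k\big(I+(\lambda-1)P_W\big)$,
as is seen in a basis of modes adapted to $W$. Let $c_s$ be the
$(\vec q,\vec p)$ entry of the projector onto the eigenspace $N_W=s$. Then
\begin{equation}
\sum_{s=0}^kc_s\lambda^s
=\det\big[\big(I+(\lambda-1)P_W\big)_{\vec q\vec p}\big],\qquad
\langle\hat D_{\vec q}^{\vec p}\rangle=\sum_{s=0}^kf_k(s)\,c_s,
\end{equation}
where the subscript selects rows $\vec q$ and columns $\vec p$. Since
$(P_W)_{ij}=\sum_{l\in\vec z}u_{li}^*u_{lj}$, forming this $k\times k$ matrix
$B+\lambda C$ takes $\mathcal O(k^2\eta)$ operations. Plane rotations of
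determinant one on the left and right make $B$ upper Hessenberg and $C$ upper
triangular, using $\mathcal O(k^3)$ arithmetic operations and square
roots~\cite{MolerStewart}. Expansion along the last column then gives the
leading principal minors $\delta_r(\lambda)$ through $\delta_0=1$ and
\begin{equation}
\delta_r=\sum_{i=1}^r(-1)^{r-i}(B_{ir}+\lambda C_{ir})
\Big(\prod_{l=i}^{r-1}B_{l+1,l}\Big)\delta_{i-1}.
\end{equation}
This yields the coefficients $c_s$ of $\delta_k$ in $\mathcal O(k^3)$
operations. The values $f_k(s)$ follow from $f_k(0)=(-1)^k\binom\eta k$ and
Eq.~\eqref{eq:recurrence}. As $k\le\eta$, the total is $\mathcal O(k^2\eta)$.

\section{Error of estimation}
\label{sec:error}

The next result contains Eq.~\eqref{eq:variance}, and so completes the proof
of Theorem~\ref{thm:main}.

\begin{thm}[Average variance]
\label{thm:error}
For every $\eta$-particle state $\rho$,
\begin{equation}
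\mathcal V=\frac{\Tr[E_{\eta,k}^2]-\Tr\big[\mathcal R_k[\rho]^2\big]}{\binom nk^2}
\le\frac{\Tr[E_{\eta,k}^2]}{\binom nk^2}
-\frac{\binom{n-k}{\eta-k}^2}{\binom n\eta^2\binom nk}.
\end{equation}
\end{thm}

\begin{proof}
The estimates are the entries of $f_k(N_W)$, which is unitarily equivalent to
$E_{\eta,k}$. Their squared moduli therefore sum to $\Tr[E_{\eta,k}^2]$ for
every outcome. Their means are the entries of the Hermitian matrix
$\mathcal R_k[\rho]$, which gives the equality. This matrix has dimension
$\binom nk$, and it has trace $\binom\eta k$ by Eqs.~\eqref{eq:mean}
and~\eqref{eq:trace}. Thus
$\Tr\big[\mathcal R_k[\rho]^2\big]\ge\binom\eta k^2/\binom nk$ by
Cauchy--Schwarz. The inequality follows from
$\binom\eta k/\binom nk=\binom{n-k}{\eta-k}/\binom n\eta$.
\end{proof}

We close with the two explicit bounds, following the estimates of
Ref.~\cite{Low}. Recall that $m=n-\eta$. Proceeding as in
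Eq.~\eqref{eq:trace}, and using
$\binom m{k-s}\binom{m+s}s=\binom{m+s}k\binom ks$,
\begin{equation}
\Tr[E_{\eta,k}^2]
=\binom\eta k\sum_{s=0}^k\binom{m+s}k\binom{\eta-s}{k-s}\binom{m+s}s
\le\binom\eta k\binom{m+k}k\binom{n+1}k.
\end{equation}
Here we bounded $\binom{m+s}k$ by $\binom{m+k}k$, after which the sum is the
coefficient of $\lambda^k$ in
$(1-\lambda)^{-(\eta-k+1)}(1-\lambda)^{-(m+1)}$. Since $m+k\le n$, we have
$\binom{m+k}k/\binom nk\le\big(\frac{m+k}n\big)^k$, and hence
\begin{equation}
\mathcal V\le\binom\eta k\Big(1-\frac{\eta-k}n\Big)^k\frac{n+1}{n+1-k}.
\end{equation}
When $k=\eta$, Eq.~\eqref{eq:factorials} gives
$|f_\eta(\eta-d)|=\binom n\eta/\binom nd$. As $4(\eta-i)(m-i)\le(n-2i)^2$,
\begin{equation}
\mathcal V\le\sum_{d=0}^{\min(\eta,m)}
\frac{\binom\eta d\binom md}{\binom nd^2}
=\sum_{d=0}^{\min(\eta,m)}\prod_{i=0}^{d-1}\frac{(\eta-i)(m-i)}{(n-i)^2}
\le\sum_{d=0}^\infty4^{-d}=\frac43.
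\end{equation}
Averaging independent shots divides $\mathcal V$ by their number, which gives
the sample complexities of Ref.~\cite{Low}.

\section{Conclusion}

We have proved Low's theorem for all $n$, $\eta$, and $k$ without computing an
eigenvalue or an eigenoperator of the measurement channel. The Weingarten sums
are replaced by the two means in Eq.~\eqref{eq:two-means}, and the multiple
hypergeometric sums by the product of two binomial series in
Eq.~\eqref{eq:trace}. The argument also explains the form of the estimation
matrix. Equation~\eqref{eq:conditional} holds for any function $f$. Setting
its right-hand side to zero is the recurrence in Eq.~\eqref{eq:recurrence},
which determines $f_k$ up to a constant, and the trace determines the
constant.

Like the original theorem, our proof controls the variance on average over
$k$-RDMs. The bounds for individual observables in
Refs.~\cite{Koizumi,WestCerezoLarocca} require second moments of single
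estimates, and we have not reproved them. It would be interesting to know
whether deleting one mode at a time shortens those calculations as well.

\end{document}
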